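# A Short Proof That Linear Tape Sequencing Is Solvable in Quartic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the problem of ordering file reads on a single-track, constant-speed tape so as to minimize the total response time, with the head starting at the right end. Cardonha, Cire, and Villa Real, and independently Honoré, Simon, and Suter, solved the problem for $n$ files in time $O(n^4)$. Both proofs establish a global structure of optimal schedules and then match a dynamic program against it. We give a proof that needs no such structure: cutting the head's walk at its first return leaves two smaller instances of one problem. For nonnegative integer request weights with sum $m$, this yields a single recursion that is solved in $O(n^3m)$ operations. Rounding one of its arguments gives a fully polynomial-time approximation scheme for the stochastic version with rational request probabilities. We also include a brief analysis of the 7-competitive doubling policy for the online version, with response times counted from time zero.

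## 1 Introduction

Magnetic tapes hold much of the archival data in data centers, and the order in which a batch of files is retrieved has a large effect on waiting times. The head starts at the right end of the tape, but it reads a file only while moving rightwards across it. Thus, each file presents a choice. Reading it on the way to the left delays all other pending requests, whereas skipping it delays its own request until the head comes back.

Cardonha et al. (2021) study this trade-off as the *linear tape sequencing problem* (LTS). Their Theorem 1 states that a dynamic program (DP) solves the LTS in time $O(n^4)$. They adapt the DP to obtain a fully polynomial-time approximation scheme (FPTAS) for a stochastic variant, and they also analyze an online policy.

In this work, we derive the exact algorithm from one observation. Ask the head to finish where it started, which costs nothing once all files have been read. When it *first* returns to its starting point, it has read exactly the files to the right of the leftmost point visited so far. The movement before this return is a round trip over one interval of files, and the useful movement after it is a round trip over another. Each round trip affects the other files only through its duration.

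*Summary of contributions.* Our main contribution is a short proof of the $O(n^4)$ bound (Theorem 1). It consists of a translation from sequences to walks, one cost identity, and the cut just described. The cut applies to every round trip, so no property of optimal solutions is used. We do not improve the known running time. The same recursion gives an FPTAS for rational request probabilities (Theorem 2). This scheme replaces the rounding of Cardonha et al. (2021), which can miss the stated ratio on the original instance (§5.2). For completeness, we also prove their online theorem (Theorem 3).

*Paper structure.* §2 compares our argument with earlier ones, and §3 states the problem and recasts it in terms of walks. §4 proves the main theorem. §5 and §6 treat the stochastic and online settings, and §7 concludes. The appendix shows that the particular recursions of Cardonha et al. (2021) also compute the optimum. No proof relies on an external result.

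## 2 Related Work

Cardonha and Villa Real (2016, 2018) introduced the problem, gave 3-approximations, and showed that an optimal schedule can be described by a set of detours. Its complexity was settled in two concurrent papers.

Cardonha et al. (2021) divide a schedule into a rewind stage and a forward stage, show that the rewind-stage files form blocks, and prove that blocks can be optimized separately. This leads to two mutually recursive tables.

Honoré et al. (2022) is the closest work to ours and, to our knowledge, contains the simplest previous proof. They use a single table and also allow repeated requests and a penalty for reversing direction. They first prove that some optimal schedule consists of strictly laminar detours. Each table entry is then interpreted as the delay, relative to a lower bound, accumulated in a time window of a best complete schedule subject to three side constraints. The recursion is verified branch by branch, with a separate calculation for each of several classes of files.

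Our recursion is essentially a rearrangement of theirs. In both, a state is an interval together with a count of waiting requests, and the last file of the interval either is read last or ends a detour. The difference lies in the proof. Our states are optimization problems in their own right, with no reference to a surrounding schedule. This removes the laminarity lemma, the side constraints, and the analysis by classes of files.

The tools we use are classical. Cutting at the first return is the standard decomposition of Dyck paths (see, e.g., Stanley 2015). Charging each time unit to the requests still waiting underlies the DP of Afrati et al. (1986) for the traveling repairman problem on a line. Thinning the states of a DP to obtain an FPTAS goes back to Ibarra and Kim (1975); see Woeginger (2000) for the geometric version. The online argument is the usual analysis of doubling (Baeza-Yates et al. 1993).

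## 3 The Linear Tape Sequencing Problem

We state the model in §3.1 and express it in terms of closed walks in §3.2.

### 3.1 Problem Description

The tape holds files $1,\dots,n$ with positive integer sizes $s_1,\dots,s_n$. Let $x_0=0$ and $x_j=s_1+\dots+s_j$, so that file $j$ occupies $[x_{j-1},x_j]$. File $j$ has an integer weight $w_j\ge 0$, and $m=\sum_j w_j\ge1$.

The head starts at $x_n$ and moves at unit speed. A *sequence* $\pi$ is a permutation of the files. For each file $j$ in turn, the head moves straight to $x_{j-1}$ and reads $j$ by moving to $x_j$. The *response time* $R_j(\pi)$ is the time at which this read begins. We wish to find a sequence attaining

$$
R^*=\min_\pi\sum_{j=1}^n w_jR_j(\pi). \tag{LTS}
$$

The deterministic problem of Cardonha et al. (2021) is the case $w_j\in\{0,1\}$, where $m\le n$. Running times count arithmetic operations.

### 3.2 Connection to Closed Walks

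Consider the path with vertices $0,1,\dots,n$, where a step between $j-1$ and $j$ takes time $s_j$. A walk $\omega$ *reads* file $j$ on its first step from $j-1$ to $j$. We write $R_j(\omega)$ for the time at which that step begins and $T(\omega)$ for the duration of $\omega$.

**Definition 1 (Tour).** For $0\le a\le b\le n$, an *$(a,b)$-tour* is a walk that starts and ends at $b$ and visits exactly the vertices $a,\dots,b$. Such a tour reads files $a+1,\dots,b$. For an integer $k\ge0$, its cost is

$$
C_k(\omega)=\sum_{j=a+1}^{b}w_jR_j(\omega)+k\,T(\omega),
$$

and $V(a,b,k)$ is the least cost of an $(a,b)$-tour.

The parameter $k$ is the weight of other requests that wait throughout the tour. Equivalently, each time unit is charged $k$ plus the weight of the tour's files whose reading has not begun. Note that $V(a,a,k)=0$.

**Lemma 1 (Sequences and Tours).** *We have $R^*=V(0,n,0)$. Listing the files in the order in which a $(0,n)$-tour $\omega$ reads them gives a sequence of value at most $C_0(\omega)$.*

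*Proof.* Executing a sequence and then returning to $x_n$ traces a $(0,n)$-tour that reads each file no later than the sequence does. Conversely, the sequence obtained from $\omega$ performs the same reads in the same order and reaches each of them by a shortest route, so no response time increases. ∎

## 4 The LTS with Deterministic Requests

We show in §4.1 that it suffices to consider tours assembled from two smaller ones, and we read off the algorithm in §4.2. Throughout, for a given triple $(a,b,k)$ and $a\le c\le b$, we write

$$
k_c=k+w_{a+1}+\dots+w_c .
$$

### 4.1 First-Return Decomposition

Let $a\le c<b$. Given a $(c,b-1)$-tour $\alpha$ and an $(a,c)$-tour $\beta$, let $\alpha*\beta$ be the following $(a,b)$-tour:

1. Step from $b$ to $b-1$, follow $\alpha$, and step back to $b$.
2. If $c>a$, go straight to $c$, follow $\beta$, and go straight back to $b$.

Its cost is obtained by noting who waits. The first step is charged at rate $k_b$. During $\alpha$, the waiting weight outside $\alpha$ is $k_c+w_b$. The step back to $b$ and the trip to $c$ are charged at rate $k_c$. During $\beta$ and the final trip, the waiting weight outside $\beta$ is $k$. Hence

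$$
C_k(\alpha*\beta)=C_{k_c+w_b}(\alpha)+C_k(\beta)+g_c, \tag{1}
$$

where

$$
g_c=(k_b+k_c)\,s_b+[c>a]\,(k_c+k)(x_b-x_c)
$$

and $[\cdot]$ equals 1 if the condition holds and 0 otherwise.

**Lemma 2 (First Return).** *If $a<b$, then for every $(a,b)$-tour $\omega$ there is an $(a,b)$-tour $\alpha*\beta$ with $C_k(\alpha*\beta)\le C_k(\omega)$.*

*Proof.* Cut $\omega$ at its first return to $b$. The part before the cut consists of a step to $b-1$, a closed walk $\alpha$ that avoids $b$, and a step back to $b$. If $c$ is the leftmost vertex of $\alpha$, then $\alpha$ is a $(c,b-1)$-tour, and this part reads exactly the files $c+1,\dots,b$.

If $c=a$, discard the part after the cut and let $\beta$ be the tour with no steps. Otherwise, let $\beta$ consist of the steps after the cut that have both ends in $\{a,\dots,c\}$, in their original order. The walk must still visit $a$, and it enters and leaves this set only through $c$, so $\beta$ is an $(a,c)$-tour. After the cut, $\omega$ travels from $b$ to $c$ before the first step of $\beta$, and from $c$ to $b$ after the last one. The tour $\alpha*\beta$ makes these two trips directly and omits everything else outside $\beta$.

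In both cases, $\alpha*\beta$ reads each file no later than $\omega$ and ends no later than $\omega$. ∎

### 4.2 An Exact Polynomial-Time Algorithm

**Theorem 1.** *For $a<b$,*

$$
V(a,b,k)=\min_{a\le c<b}\bigl\{V(c,b-1,k_c+w_b)+V(a,c,k)+g_c\bigr\}. \tag{2}
$$

*An optimal sequence for the LTS with nonnegative integer weights can be computed in time $O(n^3m)$. In particular, the time is $O(n^4)$ when $w_j\in\{0,1\}$ for all $j$.*

*Proof.* By Lemma 2, $V(a,b,k)$ is the minimum of (1) over all $c$, $\alpha$, and $\beta$. For fixed $c$, the tours $\alpha$ and $\beta$ are chosen independently, which gives (2).

Call $(a,b,k)$ a *state* if $k+w_{a+1}+\dots+w_b\le m$. For the two triples on the right of (2), this sum equals $k_b$ and $k_c$, respectively, so both are states with shorter intervals. There are $O(n^2m)$ states, and each is evaluated in time $O(n)$ using prefix sums. Tracing the minimizers from $(0,n,0)$ gives an optimal tour. It is built from $n$ compositions and hence has $O(n^2)$ steps. Lemma 1 turns it into an optimal sequence. ∎

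For example, take sizes $(15,4,2)$ and unit weights. The choices $c=0,1,2$ in (2) for $V(0,3,0)$ give $83$, $49$, and $45$. They correspond to the sequences $(2,1,3)$, $(2,3,1)$, and $(3,2,1)$.

*Remark (Reversal penalties).* The brevity of the argument does not come from omitting the penalties of Honoré et al. (2022). Suppose each reversal within a tour takes an additional time $U\ge0$. Apart from the reversals of $\alpha$ and $\beta$, the tour $\alpha*\beta$ reverses at $b-1$ if $c=b-1$ and at $b$ if $c>a$. Thus, $g_c$ increases by $U(k_b[c=b-1]+k_c[c>a])$. Lemma 2 still holds, because deleting steps from a walk cannot increase the number of reversals before a retained step. Hence (2) also computes optimal tours in this model.

## 5 The Stochastic LTS

In the stochastic LTS, file $j$ is requested with a rational probability $p_j$, and we seek one fixed sequence minimizing $\sum_j p_jR_j(\pi)$. Multiplying by a common denominator gives an LTS instance in which $m$ may be large, but $\log m$ is polynomial in the input length. We give an FPTAS in §5.1 and compare it with the earlier scheme in §5.2.

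### 5.1 Fully Polynomial Approximation Scheme

Changing $k$ by a small factor changes the cost of every tour by at most that factor. Thus, we may round $k$ and leave the instance itself untouched.

**Theorem 2 (FPTAS).** *For nonnegative integer weights and $0<\epsilon\le1$, a sequence of value at most $(1+\epsilon)R^*$ can be computed with $O(n^4\epsilon^{-1}\log 2m)$ operations on numbers of polynomial length. Hence the stochastic LTS with rational probabilities admits an FPTAS.*

*Proof.* Let $q$ be the least integer with $2^q\ge 4n/\epsilon$, and let $\delta=2^{1-q}\le\epsilon/(2n)$. For an integer $0\le h\le m$, obtain $\tilde h$ by setting all but the $q$ leading binary digits of $h$ to zero. Then $\tilde h\le h\le(1+\delta)\tilde h$, and $\tilde h$ takes $O(n\epsilon^{-1}\log 2m)$ values.

We store one tour for each state $(a,b,k)$ with $k=\tilde k$. If $a=b$, it is the tour with no steps. Otherwise, for each $c$, put $h=k_c+w_b$ and take the tours $\alpha$ and $\beta$ stored for $(c,b-1,\tilde h)$ and $(a,c,k)$. We keep the composition $\alpha*\beta$ with the least cost $C_k$.

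We claim that the stored tour costs at most $(1+\delta)^{b-a}V(a,b,k)$. Let $c$ attain the minimum in (2). By induction on $b-a$,

$$
C_h(\alpha)\le(1+\delta)\,C_{\tilde h}(\alpha)\le(1+\delta)^{b-c}\,V(c,b-1,\tilde h)\le(1+\delta)^{b-a}\,V(c,b-1,h),
$$

and $C_k(\beta)\le(1+\delta)^{b-a}V(a,c,k)$. The claim follows from (1) and (2). Since $(1+\delta)^n\le e^{\epsilon/2}\le1+\epsilon$, Lemma 1 applied to the tour stored for $(0,n,0)$ gives the required sequence.

Each tour is represented by pointers to its two parts, together with $T$ and $C_0$. By (1), a candidate is then evaluated in $O(1)$ operations, and there are $O(n^4\epsilon^{-1}\log 2m)$ candidates. Every stored tour has $O(n^2)$ steps, so all numbers have polynomial length. ∎

### 5.2 Comparison with Probability Scaling

Theorem 2 of Cardonha et al. (2021) uses a different construction. It rescales the probabilities so that the least positive one is 1, and appends two artificial files at the right end. It then replaces each $p_j$ by $\lfloor p_j/K\rfloor$, where $K=\epsilon n^2p^{\max}/((n+3)(n+1))$ and $p^{\max}$ is the largest rescaled probability of an original file. Its analysis bounds the optimum from below by the contribution of an artificial file, so the guarantee concerns the enlarged instance.

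On the original instance, the guarantee can fail. Take sizes $(100,1,1)$, probabilities $(1/4,1/8,1)$, and $\epsilon=1/2$. The rescaled weights are $(2,1,8)$, so $K=3/2$ and the rounded weights are $(1,0,5)$. Every optimal sequence for the rounded instance reads file 1 before file 2. Otherwise, moving file 2 to the end would strictly reduce $R_1$ and delay no file of positive weight. On the original tape, such an order has value at least $2\cdot100+1\cdot200=400$. The sequence $(3,2,1)$ has value $8\cdot1+1\cdot4+2\cdot106=224$, and $400>\tfrac32\cdot224$.

For this reason, we prove the existence of an FPTAS for the original instance, and not the statement about this particular rounding.

## 6 The Online LTS

In the online LTS, requests for arbitrary files are released over time, and response times are counted from time zero. We measure lengths in units of the greatest common divisor of the file sizes and let $L$ be the tape length.

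The augmenting reading interval policy (ARI) of Cardonha et al. (2021) has a parameter $\lambda\ge1$. In round $t=1,2,\dots$, the head moves a distance $D_t=\min(\lambda^t,L)$ to the left and then returns to the right end, serving released requests on the way back. As in their analysis, the rounds continue for as long as needed.

**Theorem 3.** *ARI is 7-competitive for $\lambda=2$. The factor 7 is asymptotically tight, and no other $\lambda$ achieves a smaller one.*

*Proof.* Consider a request released at time $\tau$ for a file whose left end is at distance $y\ge1$ from the right end of the tape. No schedule serves it before time $\max(y,\tau)$. If ARI serves it in round $t$, its response time is

$$
R=2(D_1+\dots+D_t)-y.
$$

Let $\lambda=2$. If $t$ is the first round with $D_t\ge y$, then $2^{t-1}\le y$, so $R<2^{t+2}-y\le7y$. Otherwise, round $t-1$ reached the file on its way back before the release. This happened at time $R-2D_t\ge D_{t-1}$, so both $R-2D_t$ and $D_{t-1}$ are at most $\tau$. Since $D_t\le2D_{t-1}$, we get $R\le5\tau$. Summing over the requests proves the upper bound.

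For $\lambda>1$, take unit files, $L\ge\lambda^{t+1}$, and a single request with $\tau=0$ and $y=\lfloor\lambda^t\rfloor+1$. The optimum is $y$. For large $t$, ARI serves the request in round $t+1$, and as $t\to\infty$,

$$
\frac Ry\;\longrightarrow\;\frac{2\lambda^2}{\lambda-1}-1=7+\frac{2(\lambda-2)^2}{\lambda-1}\ge7 .
$$

For $\lambda=1$, a request with $y=2$ is never served. ∎

## 7 Conclusions

This paper derives the quartic algorithm for linear tape sequencing from the first-return decomposition of a closed walk. The subproblems have a direct meaning, so the correctness of the recursion reduces to one cut and one cost identity. The same meaning makes the effect of rounding easy to bound and gives an FPTAS for rational request probabilities. We do not settle whether the problem with arbitrary binary-encoded weights can be solved exactly in polynomial time.

## Appendix: The Rewind and Forward Recursions

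Cardonha et al. (2021) phrase their Theorem 1 as the identity $R^*=\mathfrak R(1,n,m)$ for their recursions $\mathfrak R$ and $\mathfrak F$. Nothing above needs this identity, but it also follows from (2).

Put $A(a,b,k)=\mathfrak R(a+1,b,k_b)$ and $B(a,b,k)=\mathfrak F(a+1,b,k_b)$, and let $G$ denote the inner minimum in their definition of $\mathfrak F$. In our notation, their recursions are $A(a,a,k)=G(a,a,k)=0$ and, for $a<b$,

$$
\begin{aligned}
A(a,b,k)&=\min\Bigl\{B(a,b,k)+k(x_b-x_a),\ \min_{a<c<b}\bigl\{A(c,b,k_c)+A(a,c,k)\bigr\}\Bigr\},\\
B(a,b,k)&=(k_b+k)\,s_b+G(a,b-1,k+w_b),\\
G(a,b,k)&=\min_{a<e\le b}\bigl\{A(e,b,k_e)+B(a,e,k)+k(x_b-x_e)\bigr\}.
\end{aligned}
$$

They have the same states as (2) and also take time $O(n)$ per state.

**Proposition 1.** *$\mathfrak R(1,n,m)=A(0,n,0)=R^*$.*

*Proof.* Unfolding any of the three recursions produces a walk that starts at $b$ and reads files $a+1,\dots,b$. The walk ends at $a$ for $A$, and at $b$ for $B$ and $G$. Each time unit is charged at least $k$ plus the weight of those files whose reading has not begun. Closing the walk for $A(0,n,0)$ costs nothing, so $A(0,n,0)\ge V(0,n,0)=R^*$.

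For the converse, we show $G\le V$ by induction on $b-a$. Let $c$ attain the minimum in (2). The induction hypothesis and the definition of $B$ give

$$
V(a,b,k)\ge B(c,b,k_c)+[c>a]\,(k_c+k)(x_b-x_c)+G(a,c,k).
$$

If $c=a$, the right side is the term $e=b$ of $G(a,b,k)$. Otherwise, let $e$ attain $G(a,c,k)$. The two options in the definition of $A$ give

$$
B(c,b,k_c)+k_c(x_b-x_c)+A(e,c,k_e)\ge A(c,b,k_c)+A(e,c,k_e)\ge A(e,b,k_e),
$$

so the right side is at least the term $e$ of $G(a,b,k)$.

Finally, for $k=0$, the same two options show that $A(0,n,0)\le A(e,n,k_e)+B(0,e,0)$ for every $0<e\le n$. Hence $A(0,n,0)\le G(0,n,0)\le V(0,n,0)=R^*$. ∎
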